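# Limits of the one-dimensional rate in flexible varying coefficient regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible generalized varying coefficient model, any covariate may multiply an unknown function of any other. These functions can be estimated at the one-dimensional rate when the design is comparable to a product measure. We determine what remains true for a fixed number of continuous covariates with a bounded convex support, under a condition on the density that admits all uniform laws. The functions have Sobolev smoothness $l\ge2$, their arguments have main effects, the link is known and smooth, and errors are measured in $L_2$ modulo affine functions. For each such design we find the minimax rate, and a necessary and sufficient condition for it to be one-dimensional. For a varying coefficient and a uniform design, the condition holds on a ball, and it holds on a simplex exactly when there are more than $2l+1$ covariates. Over all our designs with covariance eigenvalues at least $\lambda$, for small $\lambda$, the minimax risk for one coefficient is of order $\min\{1,(n\lambda^\nu)^{-(2l+1)/(2l+3)}\}$. Here $\nu=3$ if the two covariates multiply functions of each other, $\nu=2$ if they do not but the multiplier has a main effect, and $\nu=1$ if the multiplier occurs nowhere else. Without convexity, two such reciprocal terms can make the rate arbitrarily slow, on a design where either term alone is estimable at the one-dimensional rate.

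## 1. Introduction

Varying coefficient models go back to Hastie and Tibshirani (1993). In their classical form, and in the additive coefficient form of Xue and Yang (2006), each covariate is either a multiplier or an argument of a coefficient function. Lee, Mammen and Park (2012), LMP hereafter, allowed a covariate to be both. For a response $Y$ and covariates $\mathbf X=(X_1,\dots,X_D)^\top$, their model for $m(\mathbf x)=E(Y\mid \mathbf X=\mathbf x)$ can be written as

$$
g(m(\mathbf x))=\eta_{\mathbf f}(\mathbf x)\equiv\sum_{(j,k)\in\mathcal E}x_jf_{jk}(x_k),\qquad x_0\equiv1. \tag{1.1}
$$

Here $g$ is a known link, and $\mathcal E$ is a known set of pairs with $0\le j\le D$, $1\le k\le D$ and $j\ne k$. We assume that every argument has a main effect, so that $(j,k)\in\mathcal E$ implies $(0,k)\in\mathcal E$. We call $X_j$ and $X_k$ a *reciprocal pair* if both $(j,k)$ and $(k,j)$ belong to $\mathcal E$.

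The central result of LMP is that the norm of $\eta_{\mathbf f}$ is equivalent to the norm of its normalized components. Every rate for the mean therefore passes to the $f_{jk}$, and functions with $l$ derivatives are estimated with squared error of order $n^{-2l/(2l+1)}$. Their assumption (A0) has two parts. The design must be comparable to the product of its marginals, and the conditional second moment matrix of the multipliers, given the argument, must be uniformly nonsingular. Both parts can fail for very simple designs. If $X_1<X_2$, as with the duration of a disease and age, the support is a triangle, and $X_1$ hardly varies when $X_2$ is small. The same happens for proportions, which lie in a simplex. The mean can still be estimated at the one-dimensional rate by entropy arguments [van de Geer (2000)], but this no longer settles the rate for the coefficients.

In this paper we find how far the conclusions of LMP extend to convex supports. In Section 2 we show that the first part of (A0) can be dropped, while the second is necessary and sufficient for norm equivalence. In Section 3 we obtain the minimax rate for each design. It is one-dimensional if and only if a certain integral is finite, and this is strictly weaker than norm equivalence. For $l=2$ and uniform designs, the rate is $n^{-4/5}$ on a disc and $n^{-5/7}$ on the triangle above.

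LMP also argue that their model is no harder to fit than a classical one. For a fixed convex design our rates support this, since nothing is gained by knowing the functions of the other arguments. Uniformly over designs, however, flexibility has a price. In Section 4 we show that the worst-case effective sample size is $n\lambda$ in the classical model and $n\lambda^3$ for a reciprocal pair, where $\lambda$ is the smallest eigenvalue of the covariance matrix. The reason is that a reciprocal pair can represent the error of the trapezoidal rule, which vanishes to third order on a diagonal. In Section 5 we show that without convexity a reciprocal pair can destroy every rate. Throughout, $D\ge2$ is fixed. Unlike LMP, we do not treat discrete covariates.

The components in (1.1) need not be identifiable. For instance, adding $z$ to $f_{12}(z)$ and subtracting it from $f_{21}(z)$ leaves $\eta_{\mathbf f}$ unchanged. For a weight $w$ and a scalar or vector function $\varphi$, we therefore use the seminorm

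$$
\|\varphi\|_w^2=\inf_{a,b}\int_0^1|\varphi(z)-a-bz|^2w(z)\,dz. \tag{1.2}
$$

Our loss is $\|\cdot\|_{p_k}^2$, where $p_k$ is the density of $X_k$. This is the loss of LMP when both of their constraints (1.3) are imposed with weight $p_k$. In sparser models it disregards at most two identifiable parameters per function.

Earlier minimax theory for varying coefficients, such as Klopp and Pensky (2015) and Benhaddou, Chokri and Pinschenat (2026), concerns a single argument. For additive models, Stone (1985) and recently Ferrere, Gamboa and Loubes (2026) work with densities bounded away from zero on a cube. Van de Geer and Muro (2015) use a bound on the dependence between the covariates instead. Guo and Zhang (2022) show that for Gaussian copulas the additive norm inequality holds with the first power of the smallest eigenvalue of the latent correlation matrix. Lee et al. (2015) study nonrectangular supports for multiplicative densities. Closest to Section 3 are Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014), who show that zeros of a univariate design density change regression rates. Our lower bound there rests on a similar loss of local information. The matching upper bound must in addition separate functions of different, dependent arguments without a lower bound on the joint density.

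## 2. Equivalence of norms on convex supports

Fix an argument $k$. Collect the functions $f_{jk}$, $(j,k)\in\mathcal E$, in a vector $\mathbf f_k$, and their multipliers, including $x_0$, in $\tilde{\mathbf x}_k$. Let $P$ be the distribution of $\mathbf X$, and let $\|\cdot\|_P$ be the usual $L_2(P)$-norm. We make the following assumption.

**(B1)** The distribution $P$ has a density $p$. The set $\Omega=\{p>0\}$ is open and convex, and its projection on each axis is $(0,1)$. For a constant $K\ge1$,

$$
p((1-t)\mathbf x+t\mathbf y)\ge p(\mathbf x)/K,\qquad \mathbf x,\mathbf y\in\Omega,\quad 0\le t\le1/2. \tag{2.1}
$$

The condition on the projections only fixes the units. Inequality (2.1) holds if $p$ is bounded away from zero and infinity on $\Omega$. More generally, it holds if $p$ is comparable to a nonnegative power of a positive concave function.

Let $\sigma_k(z)$ be the smallest eigenvalue of the conditional covariance matrix of the nonconstant entries of $\tilde{\mathbf X}_k$, given $X_k=z$. If there are no such entries, put $\sigma_k\equiv1$. Since the covariates are bounded, $\sigma_k(z)$ is comparable to the smallest eigenvalue of $E(\tilde{\mathbf X}_k\tilde{\mathbf X}_k^\top\mid X_k=z)$, the quantity in (A0).

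Positive constants $c,C$ may change from line to line. They depend only on $D$, $K$ and, from Section 3 on, the smoothness $l$ and the response model. The same applies to the constants in $\asymp$.

**Theorem 1.** *Assume (B1), and let $\lambda$ be the smallest eigenvalue of $\operatorname{cov}(\mathbf X)$. For all tuples $\mathbf f$ of continuous functions on $[0,1]$,*

$$
\|\mathbf f_k\|^2_{p_k\sigma_k}\le C\lambda^{-2}\|\eta_{\mathbf f}\|_P^2. \tag{2.2}
$$

*There is a finite $A$ with $\|\mathbf f_k\|_{p_k}\le A\|\eta_{\mathbf f}\|_P$ for all such tuples if and only if $\inf_{0<z<1}\sigma_k(z)>0$.*

The weight $p_k\sigma_k$ is the local information that would be available if the functions of all other arguments were known. Thus (2.2) says that separating the arguments costs only a constant factor, whatever the shape of the boundary.

## 3. The minimax rate for a given design

We observe i.i.d. copies $(\mathbf X^i,Y^i)$, $1\le i\le n$, with $n\ge2$. Fix an integer $l\ge2$. Let $\mathcal H$ be the Sobolev space of tuples with norm

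$$
\|\mathbf f\|_{\mathcal H}^2=\sum_{(j,k)\in\mathcal E}\int_0^1\bigl\{f_{jk}^2+(f_{jk}^{(l)})^2\bigr\},
$$

and let $\mathcal F$ be its closed unit ball. Our assumption on the response is as follows.

**(B2)** Given $\mathbf X=\mathbf x$, the response has distribution $Q_{\eta_{\mathbf f}(\mathbf x)}$, where $Q_t$ has mean $g^{-1}(t)$. The function $g^{-1}$ is twice continuously differentiable on $\mathbb R$, with a positive derivative. For each bounded set there is an $A$ such that $\int e^{|y|/A}Q_t(dy)\le2$ and $\mathrm{KL}(Q_t,Q_{t'})\le A(t-t')^2$ for all $t,t'$ in that set.

This covers Gaussian, logistic, probit and Poisson regression.

Our estimator has up to three steps. Put $\mathcal M=\{g^{-1}(\eta_{\mathbf f}):\mathbf f\in\mathcal F\}$, a compact subset of $C([0,1]^D)$. First, take a measurable choice of

$$
\hat m\in\arg\min_{a\in\mathcal M}\ \max_{b\in\mathcal M}\ \sum_{i\le n/2}\Bigl\{Y^i-\frac{a+b}{2}(\mathbf X^i)\Bigr\}(b-a)^3(\mathbf X^i). \tag{3.1}
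$$

The cube in (3.1) makes $\hat m$ accurate in $L_4$, which is what a linearization of the link requires. Second, put $Z^i=g(\hat m(\mathbf X^i))+g'(\hat m(\mathbf X^i))\{Y^i-\hat m(\mathbf X^i)\}$ and

$$
\tilde{\mathbf f}=\arg\min_{\mathbf u\in\mathcal H}\ \sum_{i>n/2}\{Z^i-\eta_{\mathbf u}(\mathbf X^i)\}^2+\|\mathbf u\|_{\mathcal H}^2. \tag{3.2}
$$

For the identity link, $Z^i=Y^i$ and the first step is not needed. Then (3.2) is an undersmoothed variant of the penalized estimator of LMP. Third, project $\tilde{\mathbf f}_k$ onto piecewise polynomials, with cells of length about $\{r_n/p_k(z)\}^{1/(2l)}$ near $z$. The projection is specified in the Appendix. Only this last step uses knowledge of the design.

To define $r_n$, let $\rho(z)=\min(z,1-z)$ and

$$
V(r)=r^{-1/(2l)}\int_{\{p_k\rho^{2l}\ge r\}}\frac{p_k(z)^{1/(2l)}}{\sigma_k(z)}\,dz,
\qquad r_n=\inf_{r>0}\Bigl\{r+\frac{V(r)}n\Bigr\}. \tag{3.3}
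$$

Write $\mathcal R_n=\inf_{\hat{\mathbf f}_k}\sup_{\mathbf f\in\mathcal F}E\|\hat{\mathbf f}_k-\mathbf f_k\|_{p_k}^2$, where the estimators may depend on $P$.

**Theorem 2.** *Assume (B1) and (B2), and let $\lambda$ be as in Theorem 1. For all sufficiently large $n$,*

$$
c\,r_n\le\mathcal R_n\le C\lambda^{-2}r_n.
$$

*The lower bound holds even if the functions of all other arguments are known to vanish. The sequence $n^{2l/(2l+1)}\mathcal R_n$ is bounded if*

$$
\int_0^1\frac{p_k(z)^{1/(2l)}}{\sigma_k(z)}\,dz<\infty, \tag{3.4}
$$

*and it tends to infinity otherwise.*

For an additive component, $\sigma_k\equiv1$ and (3.4) always holds. For varying coefficients the geometry matters.

**Corollary 1.** *Assume (B2), and suppose that $(j,k)\in\mathcal E$ for some $j\ge1$. If $P$ is uniform on the ball inscribed in $[0,1]^D$, norm equivalence fails, but $\mathcal R_n\asymp n^{-2l/(2l+1)}$ as $n\to\infty$. If $P$ is uniform on the simplex $\{x_i>0,\ \sum_{i=1}^Dx_i<1\}$, then*

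$$
\mathcal R_n\asymp
\begin{cases}
n^{-(2l+D-1)/(2l+D+1)},&D<2l+1,\\
(n^{-1}\log n)^{2l/(2l+1)},&D=2l+1,\\
n^{-2l/(2l+1)},&D>2l+1.
\end{cases}
$$

The rate on the simplex improves with $D$ because the corners, where the multipliers degenerate, carry less mass.

## 4. The cost of collinearity

We now let the design vary. Let $\mathcal P(\lambda)$ consist of the designs that satisfy (B1) with a given $K$ and have all covariance eigenvalues at least $\lambda$. Under (B1) the marginal variances are of order one, so covariance and correlation eigenvalues are comparable. Fix $(j,k)\in\mathcal E$ with $j\ge1$, and put

$$
\nu=\begin{cases}
1,&\text{if }x_j\text{ occurs in no other term of (1.1)},\\
2,&\text{if }(0,j)\in\mathcal E\text{ and }(k,j)\notin\mathcal E,\\
3,&\text{if }(k,j)\in\mathcal E,
\end{cases}
\qquad\theta=\frac{2l+1}{2l+3}. \tag{4.1}
$$

The first case includes the classical model. The other two exhaust the models in which every covariate has a main effect.

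**Theorem 3.** *Suppose that one of the cases in (4.1) applies. There is a $\lambda_0>0$, depending only on $D$, such that the following hold uniformly in $0<\lambda\le\lambda_0$.*

*(i) For all $\kappa>0$,*

$$
\sup\bigl\{\|f_{jk}\|_{p_k}^2:P\in\mathcal P(\lambda),\ \mathbf f\in\mathcal F,\ \|\eta_{\mathbf f}\|_P\le\kappa\bigr\}\asymp\min\{1,(\kappa^2/\lambda^\nu)^\theta\}.
$$

*(ii) Under (B2), for all $n\ge2$,*

$$
\inf_{\hat f_{jk}}\ \sup_{P\in\mathcal P(\lambda)}\ \sup_{\mathbf f\in\mathcal F}E\|\hat f_{jk}-f_{jk}\|_{p_k}^2\asymp\min\{1,(n\lambda^\nu)^{-\theta}\}.
$$

*The lower bound in (ii) holds for a known uniform design. The upper bound is attained by $\tilde f_{jk}$, which uses neither $P$ nor $\lambda$.*

Part (i) is the sharp counterpart of Theorem 1 of LMP for estimators with bounded Sobolev norms. Part (ii) shows that, in the worst case, dividing $\lambda$ by ten calls for ten times as many observations in the classical model, and a thousand times as many for a reciprocal pair.

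**Remark 1.** One case is missing from (4.1): a multiplier with several coefficient functions and no main effect. Our proof gives the upper bounds with $\nu=2$ in that case. We do not claim that they are sharp.

## 5. A counterexample without convexity

Theorem 1 might suggest that the eigenvalue condition in (A0) suffices by itself, at least when the simpler submodels are well behaved. It does not.

**Theorem 4.** *Assume (B2), and consider the model*

$$
\eta_{\mathbf f}(\mathbf x)=f_{01}(x_1)+f_{02}(x_2)+x_1f_{12}(x_2)+x_2f_{21}(x_1).
$$

*For every positive sequence $\epsilon_n\to0$, there is a design with a density on $[0,1]^2$, uniform marginals and $\sigma_1,\sigma_2\ge1/96$ almost everywhere, with the following properties.*

*(i) In each of the submodels $f_{12}=0$ and $f_{21}=0$, we have $\|\mathbf f_1\|_{p_1}+\|\mathbf f_2\|_{p_2}\le C\|\eta_{\mathbf f}\|_P$. In each of them, all components can be estimated with risk $O(n^{-2l/(2l+1)})$, uniformly over $\mathcal F$.*

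*(ii) In the full model, $\inf_{\hat f_{12}}\sup_{\mathbf f\in\mathcal F}E\|\hat f_{12}-f_{12}\|_{p_2}^2\ge\epsilon_n$ for all large $n$.*

## Appendix: Technical details

### A.1. Preliminaries

The intervals $J_s=[2^{-s-1},2^{-s}]$, $s\ge1$, and their mirror images about $1/2$ are called *dyadic*. We write arguments for the left half of $(0,1)$; the right half is treated symmetrically.

Call a measurable $w:(0,1)\to(0,\infty)$ *regular* if $w(z')\ge cw(z)$ whenever $z/2<z'<(1+z)/2$. For a regular weight,

$$
w(z')\asymp w(z)\ \text{ if }|z'-z|\le\rho(z)/3,\qquad w(z)\le Cw(z')\ \text{ if }z\le z'\le1/2. \tag{A.1}
$$

In particular, $w$ varies by a bounded factor on two adjacent dyadic intervals. The function $\rho$ is regular, and so are positive multiples, products and maxima of regular weights. We write $w_I$, $p_I$ and $\sigma_I$ for the values of $w$, $p_k$ and $\sigma_k$ at the midpoint of an interval $I$.

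Assume (B1). Let $P_z$ be the measure $p(\mathbf x)\,d\mathbf x_{-k}$ on the slice $\{x_k=z\}$; its mass is $p_k(z)$. By (2.1) and a change of variables, for $F\ge0$, $\mathbf y\in\Omega$ and $0\le t\le1/2$,

$$
\int F((1-t)\mathbf x+t\mathbf y)\,P_z(d\mathbf x)\le C\int F\,dP_{(1-t)z+ty_k}. \tag{A.2}
$$

Take $t=1/2$ and let $y_k$ range over $(0,1)$. The choice $F=1$ shows that $p_k$ is regular. Since $p_k$ integrates to one, it follows that $p_k\le C$, and that $p_k\ge c$ on $[1/4,3/4]$. The choices $F=(a+\mathbf b^\top\mathbf x)^2$ show that $p_k(z)\operatorname{var}(\mathbf b^\top\mathbf X\mid X_k=z)$ is regular, uniformly over unit vectors $\mathbf b$ with $b_k=0$. Hence $p_k\sigma_k$ is regular.

Let $\Delta_t^q$ denote the $q$th forward difference with step $t$.

**Lemma 1.** *Let $w$ be regular, $q\in\{0,1,2\}$ and $0<\delta\le1$. Let $\varphi$ be continuous on $[0,1]$, and let $H\ge0$ be integrable. Suppose that*

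$$
w(z)|\Delta_t^q\varphi(z)|^2\le\sum_{i=0}^qH(z+it),\qquad 0<z<1,\quad 0<t\le\delta\rho(z)/8.
$$

*Then $\|\varphi\|_w^2\le C\delta^{-2q}\int_0^1H$.*

*Proof.* The case $q=0$ is immediate. For $q\ge1$ and an interval $J$, put

$$
\omega(t,J)^2=\sup_{0<u\le t}\int_{\{z:\ z,\,z+qu\in J\}}|\Delta_u^q\varphi(z)|^2\,dz.
$$

We use two standard facts [DeVore and Lorentz (1993), Chapters 2 and 6]. First, $\omega(Nt,J)\le N^q\omega(t,J)$ for positive integers $N$. Second, by Whitney's theorem, the $L_2(J)$-distance from $\varphi$ to the polynomials of degree less than $q$ is at most $C\omega(|J|,J)$.

Put $J_1^*=[1/4,3/4]$ and $J_s^*=J_s\cup J_{s-1}$ for $s\ge2$. Let $\pi_s$ be the best affine approximation to $\varphi$ in $L_2(J_s^*)$, and let $e_s$ be its error. On $J_s^*$ we have $\rho\ge|J_s^*|/3$, so the hypothesis applies to all steps up to $\delta|J_s^*|/24$. The two facts give $w_{J_s}e_s^2\le C\delta^{-2q}\int_{J_s^*}H$, and therefore

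$$
\sum_sw_{J_s}e_s^2\le C\delta^{-2q}\int_0^1H.
$$

For $i\ge2$, the affine function $\pi_i-\pi_{i-1}$ has $L_2(J_{i-1})$-norm at most $e_i+e_{i-1}$. It is thus bounded by $C2^{i/2}(e_i+e_{i-1})$ on $[0,2^{-i+1}]$. Telescoping and using (A.1), we get

$$
w_{J_s}^{1/2}\|\varphi-\pi_1\|_{L_2(J_s)}\le C\sum_{i\le s}2^{-(s-i)/2}w_{J_i}^{1/2}e_i.
$$

By Young's convolution inequality, the sum over $s$ of the squared left-hand sides is at most $C\sum_iw_{J_i}e_i^2$. The same $\pi_1$ serves on the right half. ∎

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$ and $\int\psi=\int z\psi=0$. Let $\psi_I$ be its affine rescaling to $I$, normalized in $L_2(I)$.

**Lemma 2.** *Assume (B1), and let $I$ be a subinterval of a dyadic interval. There is a smooth tuple $\mathbf f^I$, supported in $I$ and with only $\mathbf f_k^I$ nonzero, such that*

$$
\inf_{a,b}\int_I|\mathbf f_k^I(z)-a-bz|^2dz\ge1,\qquad
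\|\mathbf f^I\|_{\mathcal H}^2\le C|I|^{-2l},\qquad
\|\eta_{\mathbf f^I}\|_P^2\le Cp_I\sigma_I.
$$

*Proof.* If there is no nonconstant multiplier, take $f_{0k}^I=\psi_I$. Otherwise let $\mathbf b$ be a unit eigenvector for $\sigma_I$, padded with zeros. By regularity, $\operatorname{var}(\mathbf b^\top\mathbf X\mid X_k=z)\le C\sigma_I$ on $I$.

Write $\mu(z)=E(\mathbf b^\top\mathbf X\mid X_k=z)$. For $z\in I$ and $\mathbf y\in\Omega$ with $y_k=z$, apply (A.2) with $t=1/2$ and $F=\{\mathbf b^\top\mathbf x-\mu(z)\}^2$. The cross term on the left vanishes, and we obtain $\{\mathbf b^\top\mathbf y-\mu(z)\}^2\le C\sigma_I$.

Choose a segment in $\Omega$ joining the slices at the two ends of $I$. Let $\ell(z)$ be the value of $\mathbf b^\top\mathbf x$ at the point of this segment with $x_k=z$. Then $\ell$ is affine, with $|\ell|\le C$ and $|\ell'|\le C/|I|$ on $I$. By the previous paragraph, $\{\mathbf b^\top\mathbf x-\ell(x_k)\}^2\le C\sigma_I$ for all $\mathbf x\in\Omega$ with $x_k\in I$.

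Take $f_{0k}^I=-\ell\psi_I$ and $f_{jk}^I=b_j\psi_I$ for $j\ge1$. Then $\eta_{\mathbf f^I}=\{\mathbf b^\top\mathbf x-\ell(x_k)\}\psi_I(x_k)$, and the three bounds follow. ∎

For the lower bounds, note that under (B2) the Kullback–Leibler divergence between the samples generated by $\mathbf f,\mathbf f'\in\mathcal F$ is at most $Cn\|\eta_{\mathbf f}-\eta_{\mathbf f'}\|_P^2$. If a divergence is at most $A$, the two error probabilities of any test sum to at least $e^{-A}/2$. We use this through the two-point method and Assouad's lemma [Tsybakov (2009), Chapter 2].

### A.2. Proof of Theorem 1

By John's theorem, $\bar\Omega$ contains an ellipsoid and is contained in its $D$-fold dilation about its center. The variance along the shortest axis is at least $\lambda$, so that semiaxis has length at least $\sqrt\lambda/D$. Hence $\Omega$ contains a closed ball with some center $\mathbf y$ and radius $\delta=\sqrt\lambda/(2D)$.

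For $z\in(0,1)$, put $\tau=\rho(z)/4$ and define $z^\circ$ by $z=(1-\tau)z^\circ+\tau y_k$. Then $|z^\circ-z|\le\rho(z)/3$. Let $\mu_z$ be the image of $P_{z^\circ}$ under $\mathbf x\mapsto(1-\tau)\mathbf x+\tau\mathbf y$. It is a measure on $\{x_k=z\}$. Applying (A.2) with $\mathbf y+\mathbf u/\tau$ in place of $\mathbf y$ gives

$$
\int F(\mathbf x+\mathbf u)\,\mu_z(d\mathbf x)\le C\int F\,dP_{z+u_k},\qquad|\mathbf u|\le\delta\rho(z)/4. \tag{A.3}
$$

Put $H(z)=\int\eta_{\mathbf f}^2\,dP_z$, so that $\int H=\|\eta_{\mathbf f}\|_P^2$. Let differences of $\eta_{\mathbf f}$ act on $x_k$. For $q\le2$ and $0<t\le\delta\rho(z)/8$, (A.3) yields

$$
\int(\Delta_t^q\eta_{\mathbf f})^2\,d\mu_z\le C\sum_{i=0}^qH(z+it). \tag{A.4}
$$

Every term of (1.1) whose argument is not $x_k$ is affine in $x_k$. Hence $\Delta_t^2\eta_{\mathbf f}=\tilde{\mathbf x}_k^\top\Delta_t^2\mathbf f_k(z)$ on the slice. The measure $\mu_z$ has mass $p_k(z^\circ)$. After normalization, it has a bounded mean, and its covariance matrix is $(1-\tau)^2$ times the conditional covariance matrix at $z^\circ$. By (A.1), the left-hand side of (A.4) with $q=2$ is therefore at least $cp_k(z)\sigma_k(z)|\Delta_t^2\mathbf f_k(z)|^2$. Lemma 1, applied to each entry, proves (2.2).

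If $\inf\sigma_k>0$, the second inequality of the theorem follows from (2.2). Conversely, that inequality and Lemma 2 give $p_I\le CA^2p_I\sigma_I$ for every dyadic interval $I$. Hence $\inf\sigma_k>0$. ∎

### A.3. Preliminaries for the upper bounds

Lemmas 3 and 4 hold under (B2) for every design on $[0,1]^D$, uniformly over $\mathbf f\in\mathcal F$. Min–max criteria of the type (3.1) appear, for other losses, in Audibert and Catoni (2011). The symmetrization below follows Liang, Rakhlin and Sridharan (2015). The exchangeability argument in Lemma 4 is adapted from Mourtada and Rosasco (2022); see also Pathak, Wainwright and Xiao (2024). Smoothing an undersmoothed fit is a familiar device [Horowitz, Klemelä and Mammen (2006)].

**Lemma 3.** $E\int(\hat m-m)^4\,dP\le C/n$.

*Proof.* Sums run over $i\le n/2$. Put $\mathcal U=\mathcal M-m$ and $\Gamma(u)=\sum u^4(\mathbf X^i)$. Suppose that, given the design, the variables $\xi_i$ are independent, centered and uniformly subexponential. We claim that for $a\in\{3,4\}$ there is a random variable $W$ with $EW^2\le C$ and

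$$
\Bigl|\sum\xi_iu^a(\mathbf X^i)\Bigr|\le W\,\Gamma(u)^{1/2}\qquad\text{for all }u\in\mathcal U. \tag{A.5}
$$

The Sobolev unit ball has sup-norm entropy at most $C\epsilon^{-1/l}$ [Birman and Solomjak (1967)], and hence so does $\mathcal U$. Let $\zeta_s=2^{-s}\sup_{\mathcal U}\|u\|_\infty$. Approximate $u$ by a member $\bar u_s$ of a minimal $\zeta_s$-net, with $\bar u_0=0$, and put $u_s=\operatorname{sign}(\bar u_s)(|\bar u_s|-\zeta_s)_+$. Then $|u_s|\le|u|$ and $\|u_s-u\|_\infty\le2\zeta_s$.

The increments $d_s=u_s^a-u_{s-1}^a$ sum to $u^a$ and satisfy $|d_s|\le C2^{-s}u^2$. They range over at most $\exp(C2^{s/l})$ functions. Let $W_s$ be the maximum of $|\sum\xi_id_s(\mathbf X^i)|/\{\sum d_s^2(\mathbf X^i)\}^{1/2}$ over these functions, with $0/0=0$. By Bernstein's inequality the ratios are uniformly subexponential, so $(EW_s^2)^{1/2}\le C2^{s/l}$. Since $l\ge2$, the variable $W=C\sum_s2^{-s}W_s$ proves (A.5).

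Let $\Lambda(a,b)$ be the sum in (3.1), and put $\hat u=\hat m-m$. Use (A.5) with exponent 3 and $\xi_i=Y^i-m(\mathbf X^i)$. This gives

$$
\tfrac12\Gamma(\hat u)-W\Gamma(\hat u)^{1/2}\le\Lambda(\hat m,m)\le\max_b\Lambda(m,b)\le\sup_{t\ge0}\bigl(Wt-\tfrac12t^2\bigr)=\tfrac12W^2.
$$

Thus $E\Gamma(\hat u)\le C$.

Let $\Gamma'$ be the version of $\Gamma$ for an independent copy of the design. Write $\Gamma'-3\Gamma=2(\Gamma'-\Gamma)-(\Gamma'+\Gamma)$, and swap paired design points at random. With independent random signs $\xi_i$, (A.5) with exponent 4 gives

$$
E\sup_u\{\Gamma'(u)-3\Gamma(u)\}\le2E\sup_u\Bigl\{2\sum\xi_iu^4(\mathbf X^i)-\Gamma(u)\Bigr\}\le C.
$$

Therefore $\lfloor n/2\rfloor E\int\hat u^4\,dP=E\Gamma'(\hat u)\le C$. ∎

**Lemma 4.** *For a bounded linear functional $L$ on $\mathcal H$, we have $E\{L(\tilde{\mathbf f}-\mathbf f)^2\}\le C\|L\|^2$. If $L(\mathbf u)^2\le B\|\eta_{\mathbf u}\|_P^2$ for all $\mathbf u\in\mathcal H$, then also $E\{L(\tilde{\mathbf f}-\mathbf f)^2\}\le CB/n$.*

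*Proof.* Number the second half of the sample $1,\dots,N$. Write $L=\langle\mathbf v,\cdot\rangle$ and $\eta_{\mathbf u}(\mathbf X^i)=\langle\phi_i,\mathbf u\rangle$. By the Sobolev embedding, $\|\phi_i\|_{\mathcal H}\le C$. Put

$$
G_s=\Bigl(\mathrm{Id}+\sum_{i\le s}\phi_i\otimes\phi_i\Bigr)^{-1},\qquad\gamma_s=E\langle\mathbf v,G_s\mathbf v\rangle.
$$

Then $\gamma_{s+1}\le\gamma_s\le\|L\|^2$, and

$$
\langle\mathbf v,G_s\mathbf v\rangle=\|G_s\mathbf v\|_{\mathcal H}^2+\sum_{i\le s}\langle G_s\mathbf v,\phi_i\rangle^2. \tag{A.6}
$$

We also have $G_s\phi_{s+1}=(1+\langle\phi_{s+1},G_s\phi_{s+1}\rangle)G_{s+1}\phi_{s+1}$. Under the second hypothesis, Jensen's inequality, this identity, exchangeability and (A.6) give

$$
\gamma_s^2\le B\,E\langle G_s\mathbf v,\phi_{s+1}\rangle^2\le CB\,E\langle G_{s+1}\mathbf v,\phi_{s+1}\rangle^2\le\frac{CB\gamma_{s+1}}{s+1}.
$$

Hence $\gamma_s\le CB/(s+1)$.

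By Taylor's formula, $Z^i=\eta_{\mathbf f}(\mathbf X^i)+\beta_i+\xi_i$, where $\xi_i=g'(\hat m(\mathbf X^i))\{Y^i-m(\mathbf X^i)\}$ and $|\beta_i|\le C(\hat m-m)^2(\mathbf X^i)$. Since $\tilde{\mathbf f}=G_N\sum Z^i\phi_i$,

$$
L(\tilde{\mathbf f}-\mathbf f)=-\langle G_N\mathbf v,\mathbf f\rangle+\sum_{i\le N}\langle G_N\mathbf v,\phi_i\rangle(\beta_i+\xi_i).
$$

Condition on the first half of the sample and on the design. The $\xi_i$ are then independent and centered, with bounded variances. By (A.6) and the Cauchy–Schwarz inequality, the conditional second moment is at most $C\langle\mathbf v,G_N\mathbf v\rangle(1+\sum\beta_i^2)$.

Deleting the $i$th observation increases $G_N$ and makes it independent of $\beta_i$. The unconditional second moment is thus at most $C\gamma_{N-1}(1+NE\beta_1^2)$. By Lemma 3 this is at most $C\gamma_{N-1}$, which proves both claims. ∎

We now define the projection. On each half of $(0,1)$ choose an index $S$, and split $J_s$, $s\le S$, into $N_s$ equal *cells*, with $N_S=1$. For a cell $I$ put $\bar I=I$, except that the outermost cell $J_S$ is extended to $\bar I=[0,2^{-S}]$. On $\bar I$, let $T\varphi$ be the polynomial of degree less than $l$ that is closest to $\varphi$ in $L_2(I)$.

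**Lemma 5.** *Suppose that $p_k$ and $w$ are regular, and that $\|u_{jk}\|_w\le\|\eta_{\mathbf u}\|_P$ for all $\mathbf u\in\mathcal H$. Then, for $\mathbf f\in\mathcal F$,*

$$
\|f_{jk}\|_{p_k}^2\le C\max_Ip_I|I|^{2l}+C\|\eta_{\mathbf f}\|_P^2\max_I\frac{p_I}{w_I}. \tag{A.7}
$$

*Under (B2), moreover,*

$$
E\|T\tilde f_{jk}-f_{jk}\|_{p_k}^2\le C\max_Ip_I|I|^{2l}+C\sum_I\frac{p_I}{nw_I}, \tag{A.8}
$$

$$
E\|\tilde f_{jk}-f_{jk}\|_{p_k}^2\le C\sum_Ip_I|I|^{2l}+C\sum_I\frac{p_I}{nw_I}. \tag{A.9}
$$

*Proof.* We have $p_k\le Cp_I$ on $\bar I$, and $|\bar I|\le2|I|$. Taylor's formula gives

$$
\sup_{\bar I}|\varphi-T\varphi|^2\le C|I|^{2l-1}\int_{\bar I}(\varphi^{(l)})^2. \tag{A.10}
$$

Hence $\|f_{jk}-Tf_{jk}\|_{p_k}^2\le C\max_Ip_I|I|^{2l}$.

Let $\Pi$ be the $L_2(w)$-projection onto affine functions. Let $L_{I,i}(\mathbf u)$, $0\le i<l$, be the coefficients of $u_{jk}-\Pi u_{jk}$ with respect to the orthonormal Legendre polynomials on $I$. Since $T$ reproduces affine functions, and by the hypothesis on $w$,

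$$
\|Tu_{jk}\|_{p_k}^2\le C\sum_{I,i}p_IL_{I,i}(\mathbf u)^2,\qquad\sum_{I,i}w_IL_{I,i}(\mathbf u)^2\le C\|\eta_{\mathbf u}\|_P^2.
$$

Taking $\mathbf u=\mathbf f$ proves (A.7). Taking $\mathbf u=\tilde{\mathbf f}-\mathbf f$ and applying Lemma 4 with $B=C/w_I$ proves (A.8).

For (A.9), it remains to bound $u_{jk}-Tu_{jk}$ with $\mathbf u=\tilde{\mathbf f}-\mathbf f$. For $z\in\bar I$, the functional $\mathbf u\mapsto(u_{jk}-Tu_{jk})(z)$ has squared norm at most $C|I|^{2l-1}$, by (A.10). Apply the first bound of Lemma 4 and integrate against $p_k$. ∎

### A.4. Proof of Theorem 2 and Corollary 1

Put $a_s=p_{J_s}|J_s|^{2l}$. Let $r\le r_0$, where $r_0>0$ is a constant smaller than $a_1$ on both halves. Let $S$ be the first index with $a_S<r$. By (A.1), $a_S\asymp r$ and

$$
a_s\ge c\,2^{2l(S-s)}r\quad(s\le S),\qquad a_s\le Cr\quad(s\ge S). \tag{A.11}
$$

Take $N_s=\lceil(a_s/r)^{1/(2l)}\rceil$. Then $p_I|I|^{2l}\asymp r$ for all cells. Their union contains $\{p_k\rho^{2l}\ge Cr\}$ and is contained in $\{p_k\rho^{2l}\ge cr\}$. Therefore $V^*=\sum_I\sigma_I^{-1}$ satisfies

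$$
c\,V(C_1r)\le V^*\le C\,V(c_1r) \tag{A.12}
$$

for some constants $c_1,C_1$.

The function $V$ is finite, nonincreasing, and positive near zero. Hence $0<r_n\to0$, and (3.3) implies

$$
V(2r_n)\le2nr_n,\qquad V(r_n/2)\ge nr_n/2. \tag{A.13}
$$

For the upper bound, take $r=2r_n/c_1$. By Theorem 1, (A.8) applies to each entry of $\mathbf f_k$ with $w=c\lambda^2p_k\sigma_k$. The risk of $T\tilde{\mathbf f}_k$ is thus at most $C(r+\lambda^{-2}V^*/n)\le C\lambda^{-2}r_n$.

For the lower bound, take $r=r_n/(2C_1)$ and $t=\min(1/n,r/V^*)$. With the tuples of Lemma 2, consider

$$
\mathbf f=\sum_I\omega_I\alpha_I\mathbf f^I,\qquad\omega_I\in\{0,1\},\qquad\alpha_I^2=\frac{\epsilon t}{p_I\sigma_I}.
$$

The supports are disjoint, so $\|\mathbf f\|_{\mathcal H}^2\le C\epsilon tV^*/r\le1$ for a small constant $\epsilon$. Two hypotheses that differ in one $\omega_I$ have divergence at most $Cnt\le C$.

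The loss is at least $c\sum_Ip_Id_I^2$, where $d_I$ is the $L_2(I)$-distance modulo affine functions. Changing $\omega_I$ moves $\mathbf f_k$ by at least $\alpha_I$ in $d_I$. Assouad's lemma, (A.12) and (A.13) now give

$$
\mathcal R_n\ge c\sum_Ip_I\alpha_I^2\ge c\min(V^*/n,r)\ge cr_n.
$$

As $r\downarrow0$, the quantity $r^{1/(2l)}V(r)$ increases to the integral in (3.4). If the integral is finite, $r_n$ is of order $n^{-2l/(2l+1)}$. If it is infinite, the first inequality in (A.13) forces $nr_n^{1+1/(2l)}\to\infty$. This proves Theorem 2.

On the ball, $p_k\asymp\rho^{(D-1)/2}$ and $\sigma_k\asymp\rho$. Thus $\inf\sigma_k=0$, while (3.4) holds. On the simplex, $p_k\asymp(1-z)^{D-1}$ and $\sigma_k\asymp(1-z)^2$. For small $r$, this gives

$$
V(r)\asymp r^{-1/(2l)}\int_{r^{1/(2l+D-1)}}^1u^{(D-1)/(2l)-2}\,du.
$$

In the three cases of Corollary 1, this is of order $r^{-2/(2l+D-1)}$, $r^{-1/(2l)}\log(1/r)$ and $r^{-1/(2l)}$, respectively. Minimizing in (3.3) gives the stated rates. ∎

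### A.5. Proof of Theorem 3

*A weighted inequality.* Fix $P\in\mathcal P(\lambda)$, and use the notation of Section A.2. That construction only needs $\lambda$ to be a lower bound for the eigenvalues. Define

$$
v(z)=\inf_\chi\int\{x_j-\chi(\mathbf x_{-j})\}^2\,P_z(d\mathbf x),
$$

where $\chi$ ranges over measurable functions. By (A.2) with $t=1/2$, the weight $v$ is regular.

In each case of (4.1), with $q=\nu-1$, the function $\Delta_t^q\eta_{\mathbf f}(\mathbf x)-x_j\Delta_t^qf_{jk}(x_k)$ does not depend on $x_j$. The left-hand side of (A.4) is therefore at least $cv(z)|\Delta_t^qf_{jk}(z)|^2$. Lemma 1 gives

$$
\|f_{jk}\|_v^2\le C\lambda^{1-\nu}\|\eta_{\mathbf f}\|_P^2. \tag{A.14}
$$

We next show that

$$
v\ge c\lambda\,p_k\max(\rho,p_k)^2. \tag{A.15}
$$

Let $\mathbf e_j$ be the $j$th unit vector. For $F=\{x_j-\chi(\mathbf x_{-j})\}^2$, we have $F(\mathbf x)+F(\mathbf x+\tau\delta\mathbf e_j)\ge(\tau\delta)^2/2$. Integrating against $\mu_z$ and using (A.3) gives $v\ge c\delta^2\rho^2p_k$.

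For the other half of (A.15), put $\bar p(\mathbf x_{-j})=\int p\,dx_j$ and $p^*(\mathbf x_{-j})=\operatorname{ess\,sup}_{x_j}p$. The integrals below are over $\mathbf x_{-(j,k)}$, with $x_k=z$; for $D=2$ they are evaluations. A probability density bounded by $M$ has variance at least $1/(12M^2)$. Together with Hölder's inequality, this gives

$$
v(z)\ge\frac1{12}\int\frac{\bar p^3}{(p^*)^2}\ge\frac{p_k(z)^3}{12(\int p^*)^2}.
$$

By (2.1), $p((\mathbf x+\mathbf y+s\mathbf e_j)/2)\ge p(\mathbf x)/K$ for $|s|\le\delta$. Hence $\delta p^*(\mathbf x_{-j})\le K\bar p((\mathbf x_{-j}+\mathbf y_{-j})/2)$. It follows that $\int p^*\le C\delta^{-1}p_k((z+y_k)/2)\le C/\delta$. So $v\ge c\delta^2p_k^3$, which completes (A.15).

*Upper bounds.* By (A.14) and (A.15), Lemma 5 applies with $w=c\lambda^\nu p_k\max(\rho,p_k)^2$. Since $\max(\rho,p_k)^{2l+1}\ge p_k\rho^{2l}$,

$$
p_I/w_I\le C\lambda^{-\nu}a_s^{-2/(2l+1)}\qquad\text{for }I\subset J_s. \tag{A.16}
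$$

For (i), use the cells of Section A.4 with $r=(\kappa^2/\lambda^\nu)^\theta$. Then (A.7), (A.11) and (A.16) give the bound $C(r+\kappa^2\lambda^{-\nu}r^{-2/(2l+1)})\le Cr$. If $r>r_0$, the trivial bound $C$ suffices.

For (ii), put $r=(n\lambda^\nu)^{-\theta}$. If $r>r_0$, the first part of Lemma 4, applied to point evaluations, bounds the risk by $C$. Otherwise keep $S$ as in Section A.4, but take

$$
N_s=\lceil(a_s/r)^\beta\rceil,\qquad\frac1{2l-1}<\beta<\frac2{2l+1}.
$$

Such a $\beta$ exists because $l\ge2$. By (A.16), the cells in $J_s$ contribute to (A.9) at most

$$
Cr\bigl\{(a_s/r)^{1-(2l-1)\beta}+(a_s/r)^{\beta-2/(2l+1)}\bigr\}.
$$

Both exponents are negative. By (A.11), the sum over $s\le S$ is at most $Cr$.

*Lower bounds.* For $0<\delta\le1/2$, now a free parameter, let $P$ be uniform on

$$
\Omega_\delta=\{\mathbf x\in(0,1)^D:(1-\delta)x_k<x_j<x_k\}.
$$

Then (B1) holds with $K=1$, and $p_k(z)=2z$. The set $\Omega_\delta$ is the image of $\Omega_{1/2}$ under a linear map with smallest singular value at least $c\delta$. Its covariance eigenvalues are thus at least $c_2\delta^2$, for a constant $c_2$ depending only on $D$. Take $\lambda_0=c_2/4$ and $\delta=(\lambda/c_2)^{1/2}$.

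For $0<h\le1$, let $F(z)=\epsilon h^{l+1/2}\int_0^{z/h}\psi$, which is supported in $(0,h)$. Define

$$
\eta(\mathbf x)=\begin{cases}
(x_j-x_k)F'(x_k),&\nu=1,\\
(x_j-x_k)F'(x_k)-\{F(x_j)-F(x_k)\},&\nu=2,\\
(x_j-x_k)\{F'(x_k)+F'(x_j)\}-2\{F(x_j)-F(x_k)\},&\nu=3.
\end{cases}
$$

In each case $\eta=\eta_{\mathbf f}$ for a tuple allowed by $\mathcal E$, with $f_{jk}=F'$. Its entries are fixed linear combinations of $F$, $F'$ and $zF'$, so $\|\mathbf f\|_{\mathcal H}\le C\epsilon$.

We have $|\eta|\le C|x_j-x_k|^\nu\sup|F^{(\nu)}|$. For $\nu=2$ this is Taylor's formula, and for $\nu=3$ it is the error bound for the trapezoidal rule. On $\Omega_\delta$, the function $\eta$ vanishes unless $x_k\le2h$. That event has probability at most $4h^2$, and on it $|x_j-x_k|\le2\delta h$. This bound and a rescaling of (1.2) give, respectively,

$$
\|\eta_{\mathbf f}\|_P^2\le C\epsilon^2\lambda^\nu h^{2l+3},\qquad\|f_{jk}\|_{p_k}^2\ge c\epsilon^2h^{2l+1}.
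$$

Choose a small constant $\epsilon$ and $h=\min\{1,(\kappa^2/\lambda^\nu)^{1/(2l+3)}\}$. This proves the lower bound in (i). With $\kappa^2=1/n$, the two-point method applied to $\mathbf 0$ and $\mathbf f$ proves the one in (ii). ∎

### A.6. Proof of Theorem 4

Let $n_1<n_2<\cdots$ be positive integers, to be chosen later. Divide $B_s=(1-2^{-s},1-2^{-s-1})$, $s\ge1$, into equal pieces of length at most $1/n_s$. Let $U$ be uniform on $(1/2,1)$. Given $U$, let $U'$ be uniform on the piece that contains $U$. Let $P$ be the mixture, with weights $1/4$, of the uniform distribution on $(0,1/2)^2$ and the distributions of

$$
(U,U'),\qquad(U,U'-1/2),\qquad(U-1/2,U').
$$

This design is symmetric, has a density and has uniform marginals. Given $X_1>1/2$, the law of $X_2$ is an equal mixture of a distribution and its shift by $1/2$, so its variance is at least $1/16$. Given $X_1<1/2$, the variable $X_2$ is uniform on $(0,1/2)$ with probability $1/2$, so its variance is at least $1/96$.

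For (i), suppose by symmetry that $f_{12}=0$. An affine part of $f_{02}$ can be moved into the constant parts of $f_{01}$ and $f_{21}$. We may thus assume that $f_{02}$ is orthogonal to $1$ and $z$ on $(0,1/2)$. On the square $(0,1/2)^2$ it is then orthogonal to the other terms, and so

$$
\int_0^{1/2}(f_{01}^2+f_{21}^2+f_{02}^2)\le C\|\eta_{\mathbf f}\|_P^2.
$$

Next, $f_{02}(U')=\eta_{\mathbf f}(U-1/2,U')-f_{01}(U-1/2)-U'f_{21}(U-1/2)$. This gives the same bound for $\int_{1/2}^1f_{02}^2$. Hence $\|f_{01}(x_1)+x_2f_{21}(x_1)\|_P\le C\|\eta_{\mathbf f}\|_P$, and $\sigma_1\ge1/96$ completes the norm inequality. The rate follows from (A.8) in the submodel, with a constant weight and cells of length of order $n^{-1/(2l+1)}$.

For (ii), put $\varphi=\epsilon|B_s|^l\psi_{B_s}$ and

$$
\eta(\mathbf x)=(x_2-x_1+\tfrac12)\varphi(x_1)-(x_1-x_2+\tfrac12)\varphi(x_2).
$$

For a small constant $\epsilon$, this comes from a tuple in $\mathcal F$ with $f_{12}=-\varphi$, and $\|f_{12}\|_{p_2}^2=\epsilon^2|B_s|^{2l}$. The function $\eta$ vanishes on $(0,1/2)^2$. On the other three parts of the mixture it equals, respectively,

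$$
(U'-U)\{\varphi(U)+\varphi(U')\}+\tfrac12\{\varphi(U)-\varphi(U')\},\qquad(U'-U)\varphi(U),\qquad(U'-U)\varphi(U').
$$

These expressions vanish unless $U\in B_s$. Since $l\ge2$, both $\varphi$ and $\varphi'$ are bounded by $C$. Therefore $\|\eta\|_P\le C/n_s$.

By the two-point method, the minimax risk is at least $c_32^{-2ls}$ for all $n\le n_s$, where $c_3>0$ does not depend on the sequence $(n_s)$. Choose $n_s$ so large that $\epsilon_n\le c_32^{-2l(s+1)}$ for all $n>n_s$. For $n_s<n\le n_{s+1}$, the bound with index $s+1$ shows that the risk is at least $\epsilon_n$. ∎
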